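# The optimal O(1/t) constant of entrywise–spectral methods for the constrained Sylvester equation

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the least squares problem for $AX+XB=C$ with symmetric $X\in R^{n\times n}$, entrywise bounds and a lower bound on the eigenvalues. Yu, Peng, Tang and Peng proved that $t$ iterations of their method MSADMM satisfy a gap estimate with constant $1/(2\gamma t)$, where $0<\gamma<2$. We determine the best constant in this estimate, taken over all data and initial matrices, among deterministic methods that alternate $t$ times between arbitrary entrywise computations and arbitrary orthogonally equivariant computations. The class includes adaptive parameters, Anderson acceleration of any depth and nonlinear matrix functions. The best constant is exactly $1/(4\sqrt2\,t)$ when $n\ge8(t+1)$, and its infimum is zero when $t\ge2n$. The value $1/(4\sqrt2\,t)$ is attained by an explicit method using $t$ box projections, $t+1$ eigenvalue projections and $2t+1$ linear solves. For the same class, we prove a sharp lower bound of order $1/t$ on the distance to the solution when $A=I$, $B=0$ and $n\ge16t$.

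**Keywords:** Sylvester equation; ADMM; lower complexity bound; Peaceman–Rachford splitting; coherent algebra

**Mathematics Subject Classification:** 15A24, 65F45, 90C25, 90C60

## 1. Introduction

When a solution of the Sylvester equation $AX+XB=C$ must be positive definite and have bounded entries, one is led to the problem

$$\min_{X\in\Omega_1\cap\Omega_2}F(X)=\tfrac12\|AX+XB-C\|^2,\tag{1.1}$$

where all matrices are real of order $n$, $L\le U$ entrywise, $\varepsilon>0$, and

$$\Omega_1=\{Y:L\le Y\le U\},\qquad \Omega_2=\{Z:Z^T=Z,\ \lambda_{\min}(Z)\ge\varepsilon\}.$$

Yu, Peng, Tang and Peng [1] introduce copies $Y\in\Omega_1$ and $Z\in\Omega_2$ of $X$, with multipliers $M$ and $N$. Their multi-step alternating direction method of multipliers (MSADMM) is a relaxed ADMM of the kind studied in [2,3]. It has a penalty $\alpha>0$ and a correction factor $\gamma\in(0,2)$. Put

$$\mathcal V=(Y,Z,M,N),\qquad \mathcal W=(X,\mathcal V),\qquad \Omega=R^{n\times n}\times\Omega_1\times\Omega_2\times R^{n\times n}\times R^{n\times n},$$

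$$G(\mathcal W)=(\nabla F(X)-M-N,\ M,\ N,\ X-Y,\ X-Z),\qquad \|\mathcal V\|_Q^2=\frac{\|\alpha Y+M\|^2+\|\alpha Z+N\|^2}{\alpha}.$$

By [1, Theorem 4.2], for any initial point $\mathcal V_0$, the average $\bar{\mathcal W}\in\Omega$ formed after $t$ iterations satisfies

$$\langle\bar{\mathcal W}-\mathcal W,G(\mathcal W)\rangle\le c\,\|\mathcal V-\mathcal V_0\|_Q^2\quad\text{for all }\mathcal W\in\Omega,\tag{1.2}$$

with $c=1/(2\gamma t)$. The best choices of $\alpha$, of $\gamma$ and of the depth of Anderson acceleration are left open in [1]. We ask how much such choices, or much more general modifications, can improve (1.2).

Exact rates are known for individual algorithms. For the relaxed proximal point algorithm with a positive definite metric, Gu and Yang [4] found the constant $1/(2\gamma(t-1)+4)$, which is at least $1/(4t)$. For ADMM, see [5]. Lower bounds for classes of algorithms are known for matrix–vector products [6,7], local and proximal computations [8,9], fixed-point maps [10], linearized ADMM steps [11] and projection oracles [12]. These bounds use a span restriction or an unknown oracle, and the adversary designs the functions, sets or linear operators. They do not settle our question. The two sets in (1.1) are explicit, the operator has Sylvester form, and an algorithm can multiply and diagonalize its iterates.

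In this paper, we use a different feature of (1.1): the projection onto $\Omega_1$ acts on entries, while the rest of MSADMM commutes with orthogonal similarity. We allow unlimited computation of both kinds and count only the alternations, which we call rounds. Let $c(n,t)$ be the infimum of the constants in (1.2) that a $t$-round method can guarantee for all data and initial matrices. Our main result is

$$c(n,t)=\frac1{4\sqrt2\,t}\quad\text{if }n\ge8(t+1),\qquad\qquad c(n,t)=0\quad\text{if }t\ge2n.\tag{1.3}$$

Thus, in the first range, the estimate of [1] can be improved within this class by exactly the factor $2\sqrt2/\gamma$. The lower bound uses the constraints $-1\le X_{ij}\le3$ and $\varepsilon=0.1$ from the experiments in [1]. A second example gives a sharp bound of order $1/t$ on the distance to the solution when the Sylvester operator is the identity, $L=0$ and $n\ge16t$.

Several ideas come from earlier work. Chains whose links are divided between two oracles are used in [8,9]. Our four-point blocks are modeled on the parity gadgets of Cai, Fürer and Immerman [13] and Fürer [14]. Lichter, Ponomarenko and Schweitzer [15] showed that walk refinement, which alternates entrywise and algebraic closure, takes $\Theta(n)$ rounds in the worst case. Related refinements are applied to semidefinite programs in [16,17]. Here we turn this combinatorial obstruction into an exact approximation bound. The matching algorithm is assembled from Peaceman–Rachford reflections [18].

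Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Frobenius inner product and norm, $I$ is the identity matrix, $J$ is the all-ones matrix, and $P_{\Omega_i}$ is the projection onto $\Omega_i$. The number $t$ is a positive integer.

## 2. Preliminaries

In this section we define the class of methods and construct subspaces that confine their iterates.

**Definition 2.1.** Consider a map from finite lists of $n\times n$ matrices to finite lists of $n\times n$ matrices.

- It is a *spectral step* if it commutes with $X\mapsto OXO^T$, applied to the whole list, for every orthogonal $O$.
- It is an *entrywise step* if it commutes with every permutation of the $n^2$ positions, applied to the whole list.

A *$t$-round method* starts from the list $(A,B,C,L,U,Y_0,Z_0,M_0,N_0)$. It performs one spectral step and then $t$ rounds, each consisting of an entrywise step followed by a spectral step. Every step appends its result to the list. The last five matrices form the output $\bar{\mathcal W}$, which must lie in $\Omega$.

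The steps may depend on $n,t,\alpha,\varepsilon$, and need not be continuous. For fixed $\alpha,\varepsilon>0$, we define $c(n,t)$ as the infimum of all $c\ge0$ such that some $t$-round method satisfies (1.2) for every initial list with $L\le U$.

**Remark 2.1.** One spectral step can contain any number of products, transposes, inverses, inner products, projections onto $\Omega_2$, and exact or LSQR solutions of Sylvester least squares problems. It can even minimize $F(X)+\|X-S\|^2$ over $\Omega_2$ exactly. One entrywise step can contain any number of Hadamard products and projections onto $\Omega_1$.

Hence $t$ iterations of ADMM, MSADMM or Anderson-accelerated ADMM of any depth fit into $t$ rounds. This remains true when their parameters are adapted using norms, inner products or eigenvalues. Random matrices and operations that single out an index, such as coordinate sweeps, are not covered.

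Let $n\ge8m$. Divide the first $8m$ indices into groups $\mathcal I_1,\mathcal I_1',\dots,\mathcal I_m,\mathcal I_m'$ of size four. Let $e_i,h_i,p_i,q_i$ be the vectors supported on $\mathcal I_i$ with respective entries

$$\tfrac12(1,1,1,1),\quad\tfrac12(1,1,-1,-1),\quad\tfrac12(1,-1,1,-1),\quad\tfrac12(1,-1,-1,1).$$

Define $e_i',h_i',p_i',q_i'$ on $\mathcal I_i'$ in the same way. Each remaining index forms its own group, and its coordinate vector is said to have type $e$. Together these vectors form an orthonormal basis.

For $0\le i\le m$, let $\mathcal C_i=\{q_i,p_{i+1}\}$ and $\mathcal C_i'=\{q_i',p_{i+1}'\}$, omitting undefined vectors. For $0\le k\le m$, partition the basis into the following classes:

- one class containing all vectors of type $e$;
- the classes $\{h_i,h_i'\}$;
- the classes $\mathcal C_i\cup\mathcal C_i'$ for $i\le k$;
- the separate classes $\mathcal C_i$ and $\mathcal C_i'$ for $i>k$.

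Let $\mathcal A_k$ be the span of the matrices $xy^T$ with $x,y$ in a common class. Then $\mathcal A_0\subset\dots\subset\mathcal A_m$ are algebras containing $I$ and $J$.

**Lemma 2.1.** *If the initial list lies in $\mathcal A_0$ and $t\le m$, then every matrix computed by a $t$-round method lies in $\mathcal A_t$.*

*Proof.* A matrix lies in $\mathcal A_k$ exactly when it is fixed by conjugation with each reflection that changes the sign of one class. An equivariant map sends fixed lists to fixed lists. Therefore spectral steps preserve $\mathcal A_k$.

For $1\le k\le m$, put

$$\mathcal H=\mathcal A_{k-1}+\operatorname{span}\{q_kq_k'^T,\ q_k'q_k^T\}\subset\mathcal A_k.$$

It suffices to show that entrywise steps preserve $\mathcal H$. This space is the direct sum of its blocks, one for each ordered pair of groups. Each block is spanned by matrices $xy^T$ of the following types.

| Pair of groups | Types of $(x,y)$ |
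|---|---|
| a group of size four with itself | $ee,hh,pp,qq$ |
| $\mathcal I_i$ and $\mathcal I_i'$, with $i\le k$ | $ee,hh,pp,qq$ |
| $\mathcal I_i$ and $\mathcal I_i'$, with $i>k$ | $ee,hh$ |
| groups with consecutive subscripts | $ee$ and at most one of $qp,pq$ |
| all other pairs | $ee$ |

Under entrywise multiplication, $2e,2h,2p,2q$ form a Klein four-group. Every set of types in the table is a subgroup of its square. Thus $\mathcal H$ is closed under entrywise multiplication.

Since $J\in\mathcal H$, polynomial interpolation shows that $\mathcal H$ consists of all matrices that are constant on the cells of some partition of the positions. It is therefore the fixed space of the permutations preserving each cell, and entrywise steps preserve it. □

Define the orthonormal matrices

$$E_{2i-1}=\frac{p_ip_i'^T+p_i'p_i^T}{\sqrt2},\qquad E_{2i}=\frac{q_iq_i'^T+q_i'q_i^T}{\sqrt2}\qquad(1\le i\le m).$$

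They have mutually orthogonal ranges and spectral norm $1/\sqrt2$. By construction,

$$E_j\in\mathcal A_k\ \text{ for }j\le2k+1,\qquad E_j\perp\mathcal A_k\ \text{ for }j\ge2k+2.\tag{2.1}$$

We also put $E_i^\pm=E_{2i}\pm E_{2i-1}$ and

$$\Pi=2\sum_{i=1}^m\left(e_ie_i'^T+e_i'e_i^T-h_ih_i'^T-h_i'h_i^T\right)\in\mathcal A_0.$$

**Lemma 2.2.** *The matrix $\Pi$ is a symmetric $0$–$1$ matrix, with two ones in each of its first $8m$ rows and none elsewhere. The nonzero entries of $E_i^\pm$ are off the diagonal and equal $\pm1/(2\sqrt2)$. The matrix $E_i^+$ vanishes on the support of $\Pi$, and $E_i^-$ vanishes outside that support.*

*Proof.* On $\mathcal I_i\times\mathcal I_i'$, the entries of $q_iq_i'^T$ are those of $p_ip_i'^T$ multiplied by the signs of the entries of $h_ih_i'^T$. The entry of $\Pi$ is $0$ where this sign is positive and $1$ where it is negative. □

## 3. An accelerated splitting method

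In this section we give the method that attains (1.3). MSADMM follows each linear solve by two parallel projections. The method below performs the projections in turn, with a linear solve before each one.

We state it for $\alpha=1$. For general $\alpha$, divide $A,B,C$ by $\sqrt\alpha$ and the initial multipliers by $\alpha$, and multiply the output multipliers by $\alpha$. This change of variables divides both sides of (1.2) by $\alpha$.

For $\lambda>0$, let $R_\lambda(S)$ be the unique solution $X$ of $\nabla F(X)+\lambda X=S$. This is a linear system of the same form as the one in MSADMM.

**Algorithm 3.1.** *Splitting method with $t$ rounds for problem (1.1).*

**Step 1.** Set $S=Y_0+M_0$ and $T=Z_0+N_0$. Compute $\tilde X_0=R_2(S+T)$ and subtract $\tilde X_0$ from both $S$ and $T$. Then compute

$$\tilde Z_0=P_{\Omega_2}(\tilde X_0-T/\sqrt2),\qquad\tilde N_0=T+\sqrt2(\tilde Z_0-\tilde X_0),$$

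and add $\sqrt2\tilde Z_0$ to $T$.

**Step 2.** For $k=1,\dots,t$, do the following, omitting (c) and (d) when $k=t$.

(a) Compute $\tilde X_{2k-1}=R_{\sqrt2}(S+T)$. Subtract $\sqrt2\tilde X_{2k-1}$ from both $S$ and $T$.

(b) Compute $\tilde Y_k=P_{\Omega_1}(-S/\sqrt2)$ and $\tilde M_k=S+\sqrt2\tilde Y_k$. Add $2\sqrt2\tilde Y_k$ to $S$.

(c) Compute $\tilde X_{2k}=R_{\sqrt2}(S+T)$. Subtract $\sqrt2\tilde X_{2k}$ from both $S$ and $T$.

(d) Compute $\tilde Z_k=P_{\Omega_2}(-T/\sqrt2)$ and $\tilde N_k=T+\sqrt2\tilde Z_k$. Add $2\sqrt2\tilde Z_k$ to $T$.

**Step 3.** Compute

$$\tilde X_{2t}=R_{\sqrt2}(S+T),\qquad\tilde Z_t=P_{\Omega_2}(\tilde X_{2t}-T),\qquad\tilde N_t=T+\tilde Z_t-\tilde X_{2t}.$$

**Step 4.** Use the weights

$$(a_0,\dots,a_{2t})=(1,\sqrt2,\dots,\sqrt2,\sqrt2-1),\qquad(b_0,\dots,b_t)=(\sqrt2,2\sqrt2,\dots,2\sqrt2,\sqrt2).$$

Both sequences have sum $\Lambda=2\sqrt2\,t$. Let $\bar X$ be the $a$-weighted average of the $\tilde X_j$. Let $(\bar Y,\hat M)$ be the arithmetic mean of the $(\tilde Y_k,\tilde M_k)$, and let $(\bar Z,\hat N)$ be the $b$-weighted average of the $(\tilde Z_k,\tilde N_k)$. Output $\bar{\mathcal W}=(\bar X,\bar Y,\bar Z,\bar M,\bar N)$, where

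$$\bar M=\hat M+\bar X-\bar Y,\qquad\bar N=\hat N+\bar X-\bar Z.$$

Only the projections in (b) require entrywise steps, and $\bar{\mathcal W}\in\Omega$ by convexity. Hence Algorithm 3.1 is a $t$-round method.

## 4. Convergence analysis

In this section we prove the upper bounds in (1.3). We take $\alpha=1$ and write $g_j=\nabla F(\tilde X_j)$. For arbitrary matrices $X,M,N$, put

$$\xi_j=\langle X-\tilde X_j,M+N-g_j\rangle,\quad\eta_k=\langle X-\tilde Y_k,M-\tilde M_k\rangle,\quad\zeta_k=\langle X-\tilde Z_k,N-\tilde N_k\rangle,$$

$$\Psi_0=\|X+M-Y_0-M_0\|^2+\|X+N-Z_0-N_0\|^2.$$

**Lemma 4.1.** *For all $X,M,N\in R^{n\times n}$,*

$$2\sum_{j=0}^{2t}a_j\xi_j-4\sqrt2\sum_{k=1}^t\eta_k-2\sum_{k=0}^tb_k\zeta_k\le\Psi_0.\tag{4.1}$$

*Proof.* Write

$$\Psi(\lambda,\mu)=\|M+\lambda X-S\|^2+\|N+\mu X-T\|^2$$

for the values of $S,T$ before a step, and $\Psi^+$ for the same expression after that step.

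After the subtraction in Step 1 we have $S+T=g_0$. With these values of $S$ and $T$,

$$\begin{aligned}\Psi_0-2\xi_0&=\|M-S\|^2+\|N-T\|^2+2\|X-\tilde X_0\|^2\\&=\|M-S\|^2+\tfrac12\|N-T+\sqrt2(X-\tilde X_0)\|^2+\tfrac12\|N-\tilde N_0-\sqrt2(X-\tilde Z_0)\|^2.\end{aligned}$$

Adding $2\sqrt2\zeta_0$ turns the last term into $\frac12\|N-\tilde N_0+\sqrt2(X-\tilde Z_0)\|^2$. The midpoint of $T+\sqrt2\tilde X_0$ and $\tilde N_0+\sqrt2\tilde Z_0$ is $T+\sqrt2\tilde Z_0$. Convexity of the squared norm therefore gives

$$\Psi_0-2\xi_0+2\sqrt2\zeta_0\ge\Psi^+(0,\sqrt2).\tag{4.2}$$

The four parts of Step 2 satisfy, respectively,

$$\begin{aligned}\Psi(0,\sqrt2)-2\sqrt2\,\xi_{2k-1}&=\Psi^+(-\sqrt2,0),\\ \Psi(-\sqrt2,0)+4\sqrt2\,\eta_k&=\Psi^+(\sqrt2,0),\\ \Psi(\sqrt2,0)-2\sqrt2\,\xi_{2k}&=\Psi^+(0,-\sqrt2),\\ \Psi(0,-\sqrt2)+4\sqrt2\,\zeta_k&=\Psi^+(0,\sqrt2).\end{aligned}\tag{4.3}$$

For the first identity, put $X'=X-\tilde X_{2k-1}$, $M'=M-S$ and $N'=N-T+\sqrt2\tilde X_{2k-1}$. Then $M'+N'=M+N-g_{2k-1}$, and the identity reads

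$$\|M'\|^2+\|N'+\sqrt2X'\|^2-2\sqrt2\langle X',M'+N'\rangle=\|M'-\sqrt2X'\|^2+\|N'\|^2.$$

The second is $\|u-v\|^2+4\langle u,v\rangle=\|u+v\|^2$ with $u=M-\tilde M_k$ and $v=\sqrt2(X-\tilde Y_k)$. The other two follow by exchanging the roles of $(M,S)$ and $(N,T)$.

For Step 3, put $X'=X-\tilde X_{2t}$, $M'=M-S+\sqrt2\tilde X_{2t}$ and $N'=N-T$. Then $\xi_{2t}=\langle X',M'+N'\rangle$, and expansion gives

$$\Psi(\sqrt2,0)-2(\sqrt2-1)\xi_{2t}=\|M'+X'\|^2+\left(1-\tfrac1{\sqrt2}\right)\|N'+X'\|^2+\tfrac1{\sqrt2}\|N'-X'\|^2.$$

Since $N'-X'=(N-\tilde N_t)-(X-\tilde Z_t)$, adding $2\sqrt2\zeta_t$ turns the last term into $\frac1{\sqrt2}\|N-\tilde N_t+X-\tilde Z_t\|^2$. Hence

$$\Psi(\sqrt2,0)-2(\sqrt2-1)\xi_{2t}+2\sqrt2\zeta_t\ge0.\tag{4.4}$$

Summing (4.2)–(4.4) along the algorithm proves (4.1). □

**Theorem 4.1.** *For every $n$, every $\alpha>0$ and every initial list with $L\le U$, Algorithm 3.1 satisfies (1.2) with $c=1/(4\sqrt2\,t)$.*

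*Proof.* Let $\bar g$ be the $a$-weighted average of the $g_j$, and put

$$\omega=\frac1\Lambda\left(\sum_ja_j\langle\tilde X_j,g_j\rangle-2\sqrt2\sum_k\langle\tilde Y_k,\tilde M_k\rangle-\sum_kb_k\langle\tilde Z_k,\tilde N_k\rangle\right).$$

The terms $\langle X,M\rangle$ and $\langle X,N\rangle$ cancel on the left side of (4.1). Dividing by $2\Lambda$, we obtain

$$\langle X,\hat M+\hat N-\bar g\rangle+\langle M,\bar Y-\bar X\rangle+\langle N,\bar Z-\bar X\rangle+\omega\le\frac{\Psi_0}{2\Lambda}.\tag{4.5}$$

The right side is unchanged when any $(D,-D,-D)$ is added to $(X,M,N)$. The left side is affine, so it must be unchanged too. This gives $\bar M+\bar N=\bar g$.

Now let $\mathcal W\in\Omega$. Expanding the gap and using this equality, we find

$$\begin{aligned}\langle\bar{\mathcal W}-\mathcal W,G(\mathcal W)\rangle={}&\langle\bar X-X,\nabla F(X)\rangle+\langle\bar g,X\rangle-\langle\hat M,Y\rangle-\langle\hat N,Z\rangle\\&+\langle M+Y,\bar Y-\bar X\rangle+\langle N+Z,\bar Z-\bar X\rangle.\end{aligned}\tag{4.6}$$

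Monotonicity of $\nabla F$ and the variational inequalities for the projections give

$$\langle\tilde X_j-X,g_j-\nabla F(X)\rangle\ge0,\qquad\langle Y-\tilde Y_k,\tilde M_k\rangle\ge0,\qquad\langle Z-\tilde Z_k,\tilde N_k\rangle\ge0.$$

Averaging these inequalities shows that the first line on the right of (4.6) is at most $\omega$. Finally, apply (4.5) at the point $(0,M+Y,N+Z)$, where $\Psi_0=\|\mathcal V-\mathcal V_0\|_Q^2$. □

The next theorem shows that a positive lower bound in this class requires $n$ to grow linearly with $t$. Its stabilization argument is that of [15].

**Theorem 4.2.** *If $t\ge2n$, then $c(n,t)=0$.*

*Proof.* Let each spectral step append $I$ and all products of at most $n^2$ listed matrices and their transposes. After round $k$, the list spans a transpose-closed algebra $\mathcal B_k$, where $k=0$ refers to the initial step.

Let each entrywise step append the indicator matrices of the coarsest partition of the positions on whose cells all listed matrices are constant. Order the cells lexicographically by their values, and pad with zero matrices to $n^2$ terms. The indicators from round $k$ span a space $\mathcal H_k$ with $\mathcal B_{k-1}\subset\mathcal H_k\subset\mathcal B_k$.

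The complexifications of the $\mathcal B_k$ are semisimple. A strictly increasing chain of semisimple algebras of complex $n\times n$ matrices has at most $2n$ members [15, Theorem 5]. Thus $\mathcal B_{k-1}=\mathcal B_k$ for some $k\le2n$. From then on the spaces do not change, so $\mathcal B_t=\mathcal H_t$.

Let $D_l$ be the nonzero indicators from round $t$. For $X\in\mathcal B_t$,

$$P_{\Omega_1}(X)=\sum_l\operatorname{median}\big(\langle L,D_l\rangle,\langle X,D_l\rangle,\langle U,D_l\rangle\big)\frac{D_l}{\|D_l\|^2}.$$

The right side is an orthogonally equivariant function of $X,L,U$ and the $D_l$.

The map $P_{\Omega_2}$ preserves $\mathcal B_t$, since $P_{\Omega_2}(X)$ is a polynomial in $X+X^T$. So does $R_\lambda$, since the operator of its linear system is injective and preserves $\mathcal B_t$. The last spectral step can therefore run Algorithm 3.1 with any horizon $s$. By Theorem 4.1, $c(n,t)\le1/(4\sqrt2\,s)$ for every $s$. □

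## 5. Worst-case examples

In this section we show that the constant of Theorem 4.1 is optimal. Fix $\alpha>0$, $\kappa>1$ and $n\ge8(t+1)$. We use the construction of Section 2 with

$$m=t+1,\quad\rho=\frac{\kappa-1}{\kappa+1},\quad\beta=\sqrt2\,\alpha,\quad\delta=\frac14,\qquad L=-J,\quad U=3J,\quad\varepsilon=0.1.$$

The identity matrix is strictly feasible. For $z,w\in R^m$, put

$$X(z)=\tfrac52I-\Pi+\delta\sum_{i=1}^mz_iE_i^+,\qquad M(w)=\beta\delta\Big(\Pi+\sum_{i=1}^mw_iE_i^-\Big).$$

**Lemma 5.1.** *If $|z_i|\le2$ and $|w_i|\le1$ for all $i$, then $X(z)\in\Omega_1\cap\Omega_2$ and*

$$\langle Y-X(z),M(w)\rangle\ge0\quad\text{for all }Y\in\Omega_1.$$

*Proof.* By Lemma 2.2, $X(z)$ lies in the box and equals $-1$ on the support of $\Pi$. The matrix $M(w)$ is nonnegative and vanishes outside that support. This proves the inequality. The spectral norm of $\Pi$ is at most $2$, so

$$\lambda_{\min}(X(z))\ge\tfrac52-2-\sqrt2\,\delta>0.1.\qquad\square$$

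Let $P$ be the symmetric orthogonal matrix that exchanges $q_i$ with $p_{i+1}$ and $q_i'$ with $p_{i+1}'$ for $1\le i\le t$, sends $p_1'$ to $-p_1'$, and fixes all other basis vectors. Then $P\in\mathcal A_0$. Set

$$A=\sigma P,\qquad B=-\rho\sigma P,\qquad\sigma=\sqrt{\beta/(1-\rho^2)}.$$

The Sylvester operator $\mathcal KX=AX+XB$ is self-adjoint, and

$$\mathcal K^2X=\sigma^2\big((1+\rho^2)X-2\rho PXP\big).$$

The eigenvalues of $\mathcal K^2$ are $\beta\kappa$ and $\beta/\kappa$. Thus $\mathcal K$ is invertible with condition number $\kappa$, and it maps $\mathcal A_0$ onto itself.

Conjugation by $P$ negates $E_1$, fixes $E_{2m}$, and exchanges $E_{2i}$ with $E_{2i+1}$. Consequently, for $1\le i\le t$,

$$\begin{gathered}\mathcal K^2E_1=\beta\kappa E_1,\qquad\mathcal K^2E_{2m}=\frac\beta\kappa E_{2m},\\ \mathcal K^2(E_{2i}+\rho E_{2i+1})=\beta(E_{2i}-\rho E_{2i+1}),\qquad\mathcal K^2(\rho E_{2i}+E_{2i+1})=\beta(E_{2i+1}-\rho E_{2i}).\end{gathered}\tag{5.1}$$

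We complete the initial list by setting

$$Y_0=Z_0=\tfrac52I-\Pi+\delta E_1,\quad M_0=\beta\delta(\Pi-E_1),\quad N_0=0,\quad C=\mathcal KY_0-\mathcal K^{-1}M_0.$$

The whole list lies in $\mathcal A_0$, and

$$\nabla F(X)=M_0+\mathcal K^2(X-Y_0).\tag{5.2}$$

**Lemma 5.2.** *The unique solution of this instance is $X^*=X(z)$, with multipliers $M^*=M(w)$ and $N^*=0$, where*

$$z_i=\frac{\rho^{i-1}+\rho^{2m-i}}{1+\rho^{2m}},\qquad w_i=\frac{\rho^{i-1}-\rho^{2m-i}}{1+\rho^{2m}}.$$

*Proof.* We have $\kappa(z_1-1)=1-w_1$ and $z_m=\kappa w_m$. By (5.1),

$$\mathcal K^2(z_iE_{2i}+z_{i+1}E_{2i+1})=\beta(w_iE_{2i}-w_{i+1}E_{2i+1})\qquad(1\le i\le t).$$

Thus (5.2) gives $\nabla F(X(z))=M(w)$. Lemma 5.1 proves feasibility and optimality. Uniqueness follows from the invertibility of $\mathcal K$. □

**Theorem 5.1.** *For the instance above, there is a point $\mathcal W\in\Omega$ with $\|\mathcal V-\mathcal V_0\|_Q^2\le\alpha t/2$ such that the output of every $t$-round method satisfies*

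$$\langle\bar{\mathcal W}-\mathcal W,G(\mathcal W)\rangle\ge\left(\frac{\kappa-1}{\kappa+1}\right)^{2t}\frac1{4\sqrt2\,t}\cdot\frac{\alpha t}2.\tag{5.3}$$

*Moreover, every matrix computed by the method has distance at least $\frac14\left(\frac{\kappa-1}{\kappa+1}\right)^t$ from $X^*$.*

*Proof.* Put $E=E_{2m}$, $\tau=\delta\rho^t$ and

$$H_\pm=\sum_{i=1}^t\rho^{i-1}(E_{2i}\pm\rho E_{2i+1}).$$

By (2.1), $H_\pm\in\mathcal A_t$ and $E\perp\mathcal A_t$. Define $\mathcal W$ by

$$X=Z=Y_0+\delta H_+,\qquad Y=X+\tau E,\qquad M=M_0+\beta\delta H_--\alpha\tau E,\qquad N=0.$$

With $r=(1,\rho,\dots,\rho^t)$, we have

$$Y=X(r),\qquad M=M(r)-(\alpha+\beta)\tau E.$$

Lemma 5.1 gives $Y\in\Omega_1$. Also $\lambda_{\min}(Z)\ge\frac12-\delta/\sqrt2>0.1$, so $\mathcal W\in\Omega$. By (5.1) and (5.2), $\nabla F(X)-M=\alpha\tau E$.

Lemma 2.1 shows that all five output matrices are orthogonal to $E$. On the other hand, $\langle X,E\rangle=0$, $\langle Y,E\rangle=\tau$ and $\langle M,E\rangle=-\alpha\tau$. Using Lemma 5.1 in the second line, we obtain

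$$\begin{aligned}\langle\bar X-X,\nabla F(X)-M-N\rangle&=0,\\ \langle\bar Y-Y,M\rangle&\ge-(\alpha+\beta)\tau\langle\bar Y-Y,E\rangle=(\alpha+\beta)\tau^2,\\ \langle\bar M-M,X-Y\rangle&=-\alpha\tau^2.\end{aligned}$$

The other two terms of the gap vanish because $N=0$ and $X=Z$. The gap is therefore at least $\beta\tau^2=\sqrt2\,\alpha\rho^{2t}/16$, which is the right side of (5.3).

The component along $E$ cancels in $\alpha Y+M$. Hence

$$\begin{aligned}\|\mathcal V-\mathcal V_0\|_Q^2&=\alpha\delta^2\big(\|H_++\sqrt2H_-\|^2+\|H_+\|^2\big)\\&=\alpha\delta^2\sum_{i=1}^t\rho^{2i-2}\big(4+2\sqrt2+\rho^2(4-2\sqrt2)\big)\le8\alpha\delta^2t=\frac{\alpha t}2.\end{aligned}$$

Finally, the distance from $X^*$ to $\mathcal A_t$ is at least $\langle X^*,E\rangle=\delta z_m\ge\delta\rho^t$. □

**Theorem 5.2.** *For all $\alpha,\varepsilon>0$ and $n\ge8(t+1)$,*

$$c(n,t)=\frac1{4\sqrt2\,t},$$

*and Algorithm 3.1 attains this value.*

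*Proof.* The upper bound is Theorem 4.1. For $\varepsilon=0.1$, Theorem 5.1 gives $c(n,t)\ge\rho^{2t}/(4\sqrt2\,t)$, and we let $\kappa\to\infty$. For other values of $\varepsilon$, multiply $C,L,U,\mathcal V_0$ and $\mathcal W$ by $10\varepsilon$. The list remains in $\mathcal A_0$, and the bounds on the gap and on $\|\mathcal V-\mathcal V_0\|_Q^2$ are both multiplied by $100\varepsilon^2$. □

**Remark 5.1.** The gap is often maximized over a ball about $\mathcal V_0$ that contains a solution. The lower bound survives this requirement for $t\ge2$. Let $\mathcal V^*=(X^*,X^*,M^*,0)$. As $\kappa\to\infty$, Lemma 5.2 gives $z_i\to1$ and $w_i\to0$, so

$$\|\mathcal V^*-\mathcal V_0\|_Q^2\to\frac{\alpha(t+1)}4<\frac{\alpha t}2.$$

Thus the ball used in Theorem 5.1 contains $\mathcal V^*$ for all large $\kappa$.

**Remark 5.2.** The exact constant uses the freedom to choose $\mathcal V_0$. The order $1/t$ also holds for the null initial matrices used in the experiments of [1]. These lie in $\mathcal A_0$, so (5.3) remains true for the same $A,B,C$ and $\mathcal W$.

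Take $n=8m$. Then $\|\frac52I\|^2=50m$, $\|\Pi\|^2=16m$, and the matrices $I,\Pi,E_j$ are mutually orthogonal. It follows that

$$\|\mathcal V\|_Q^2\le\alpha\big(132m+(8t+2)\delta^2\big)\le133\alpha m.$$

Letting $\kappa\to\infty$ shows that (1.2) with $\mathcal V_0=0$ requires $c\ge1/(1600(t+1))$.

## 6. The case $A=I$, $B=0$

In Section 5 the eigenvalue constraint is inactive, and the sharp constant is approached through ill-conditioned operators. We now show that the two constraints alone force an error of order $1/t$.

Take $A=I$, $B=0$, $L=0$, $U=3J$ and $\varepsilon=0.1$. The matrix $I+J$ is strictly feasible. When the upper bound is inactive, (1.1) is the projection onto the doubly nonnegative cone [19], shifted by $\varepsilon I$.

**Theorem 6.1.** *There is an absolute constant $c_0>0$ with the following property. For every $t$ and $n\ge16t$, there is a symmetric $C$, with solution $X^*$ and multipliers $M^*,N^*$, such that every $t$-round method started from null matrices satisfies*

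$$\|\bar X-X^*\|\ge\frac{c_0}t\big(\|C-\varepsilon I\|+\|M^*\|+\|N^*\|\big)>0.\tag{6.1}$$

*Proof.* Let $m=2t$ and $d_i=3(m-i)$ for $1\le i\le m$. Write $[x]=xx^T$, and let $\equiv$ denote equality modulo $\mathcal A_0$. For $1\le i<m$, define three vectors by their coordinates with respect to $(q_i,p_{i+1},q_i',p_{i+1}')$, writing $d=d_i$:

$$u_i=\frac{(d,\,1-d,\,d,\,d)}{\sqrt d},\qquad v_i=\frac{(d,\,-d,\,1-d,\,-d)}{\sqrt d},\qquad\nu_i=\frac{(d,\,d,\,-d,\,d-1)}{\sqrt d}.$$

Then $\nu_i$ is orthogonal to $u_i$ and $v_i$. Computing the off-diagonal $2\times2$ blocks gives

$$\frac{[u_i]+[v_i]}{\sqrt2}\equiv E_{2i}+E_{2i+1},\qquad\frac{[\nu_i]}{\sqrt2}\equiv-d_iE_{2i}+(d_i-1)E_{2i+1}+D_i,\tag{6.2}$$

where

$$D_i=\frac{d_i-1}{\sqrt2}\big(q_ip_{i+1}'^T+p_{i+1}'q_i^T\big)-\frac{d_i}{\sqrt2}\big(p_{i+1}q_i'^T+q_i'p_{i+1}^T\big).$$

The entrywise absolute value $|D_i|$ is constant on each block, so $|D_i|\in\mathcal A_0$. Put

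$$\begin{aligned}K={}&\frac1{\sqrt2}\Big([p_1+p_1']+[q_m+q_m']+\sum_{i<m}([u_i]+[v_i])\Big)+\sum_{i\le m}\big([e_i+e_i']+[h_i+h_i']\big)\\&+12m\sum_{i<m}\big([e_i+e_{i+1}]+[e_i'+e_{i+1}']\big),\\ M={}&3m\Pi+\sum_{i\le m}(d_i+1)E_i^-+\sum_{i<m}(|D_i|-D_i),\\ N={}&\frac1{\sqrt2}\sum_{i<m}[\nu_i].\end{aligned}$$

We verify three properties of these matrices.

First, $K$ and $N$ are positive semidefinite and $KN=0$. Indeed, each $\nu_i$ is orthogonal to every vector appearing in $K$.

Second, $K\ge0$, $M\ge0$ and $\langle K,M\rangle=0$. Between unprimed and primed groups, the only nonzero blocks of $K$ are $\mathcal I_i\times\mathcal I_i'$ and their transposes. On $\mathcal I_i\times\mathcal I_i'$, the matrix $K$ agrees with $E_i^++e_ie_i'^T+h_ih_i'^T$. This is zero on the support of $\Pi$ and at least $\frac12-\frac1{2\sqrt2}$ on the rest of the block.

Every other nonzero block of $K$ joins two unprimed or two primed groups with equal or consecutive subscripts. There, the first term of $K$ has entries of absolute value at most $(3m+\frac12)/\sqrt2<3m$, the second is nonnegative, and the third is at least $3m$. Thus $K\ge0$. By Lemma 2.2 and $d_i+1\le3m$, the matrix $M$ is nonnegative. It is supported on off-diagonal positions where $K$ vanishes.

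Third, $K-M-N\in\mathcal A_0$. By (6.2), $K\equiv\sum_{j=1}^{2m}E_j$. In $K-M-N$ the matrices $D_i$ cancel, and the coefficients of $E_{2i}$ and $E_{2i+1}$ are, respectively,

$$1-(d_i+1)+d_i=0\quad(1\le i\le m),\qquad1+(d_{i+1}+1)-(d_i-1)=0\quad(1\le i<m).$$

The remaining matrix $E_1$ lies in $\mathcal A_0$.

Now choose $\theta>0$ so small that $\varepsilon I+\theta K\le U$, and set

$$X^*=\varepsilon I+\theta K,\qquad M^*=\theta M,\qquad N^*=\theta N,\qquad C=X^*-M^*-N^*.$$

Then $\nabla F(X^*)=M^*+N^*$. The first two properties show that $X^*$ is feasible and that

$$\langle Y-X^*,M^*\rangle\ge0\quad(Y\in\Omega_1),\qquad\langle Z-X^*,N^*\rangle\ge0\quad(Z\in\Omega_2).$$

So $X^*$ is the solution, with multipliers $M^*$ and $N^*$. The third property gives $C\in\mathcal A_0$. By Lemma 2.1 and (2.1),

$$\|\bar X-X^*\|^2\ge\sum_{j=2t+2}^{2m}\langle X^*,E_j\rangle^2=(2t-1)\theta^2\ge t\theta^2.$$

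Each of $K,M,N$ has $O(m)$ nonzero entries, all of size $O(m)$, with absolute implied constants. The sum of the norms in (6.1) is therefore $O(\theta t^{3/2})$, and (6.1) follows. □

**Remark 6.1.** The order in (6.1) is sharp. Apply the fast dual proximal gradient method of Beck and Teboulle [20] to the $1$-strongly convex function $F$ restricted to $\Omega_2$ and the indicator function of $\Omega_1$. With unit step and zero initial multiplier, their estimate reads

$$\|X_t-X^*\|\le\frac{2\|M^*\|}{t+1}.$$

Each iteration uses one box projection, so $X_t$ is computed in $t$ rounds.

## 7. Conclusions

For $t$-round entrywise–spectral methods and $n\ge8(t+1)$, the best uniform constant in (1.2) is $1/(4\sqrt2\,t)$ (Theorems 4.1 and 5.2). Thus the estimate proved for MSADMM can be improved by the factor $2\sqrt2/\gamma$, and no parameter rule or Anderson depth within the class can improve it further. A dimension proportional to $t$ is necessary for such a bound (Theorem 4.2). For $A=I$, $B=0$ and $n\ge16t$, the worst-case distance to the solution, relative to the size of the multipliers, has order $1/t$ (Theorem 6.1 and Remark 6.1).

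These are worst-case results, and the examples depend on $t$. They do not conflict with the faster convergence observed on random data in [1]. Algorithm 3.1 is optimal per round, but it uses about twice as many linear solves per round as MSADMM, so we make no claim about running time. The value of $c(n,t)$ between the two ranges in (1.3) is not determined here.
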